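# Less Is More Beyond Random Matching: Intermittent Participation Removes Persistent SIS Infection at No Loss of Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) computation offloading, a user that serves its neighbors can be infected by them. Xu, Chen, Liu and Shen showed that, under uniformly random matching, the operator gains nothing from persistent infection. They left localized interaction and heterogeneous security technologies open. We study the exact stochastic susceptible-infected-susceptible (SIS) process on any countable network with bounded contact rates, device-dependent parameters and exogenous mobility. Suppose that after each security scan a user serves only for an independent time, distributed as its time to infection in the original network. We prove that, without external attacks, the infection then disappears, while each user's probability of being available is unchanged at every time. A quantitative version covers external attacks and finite networks. On static networks, one coin flip per scan suffices. For static networks without external attacks, the design of personalized rewards therefore reduces to a constrained attack-free problem. The way participation is reduced matters: lowering service rates and permanently excluding users both work in mean-field theory, and we show that both can fail.

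## I. Introduction

D2D offloading lets a mobile device hand its computation to idle devices nearby. The operator must pay these devices to take part. Every task they accept may also carry malware, which disables the server and turns it into a new source of attack. Rewards thus buy both service and infection.

Xu, Chen, Liu and Shen [1] found that this trade-off is one-sided. Once infection persists, additional participation is entirely lost to additional downtime, so the operator should stop at the epidemic threshold. They called this "less is more." Their argument uses a balance equation that holds when requesters and servers are matched uniformly at random. Their simulations depart from the theory when users move slowly, and they named localized interaction and heterogeneous security technologies as future work.

Without random matching, the states of neighbors are correlated and the infection probabilities satisfy no closed equation. The basic question still makes sense: *can all the service delivered by an infected network be delivered without the infection?* We show that it can, provided users participate intermittently. Our contributions are the following.

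(1) For bounded contact rates and any exogenous mobility, we give a policy that converts the time lost to infection into scheduled rest. Without external attacks, it removes the infection and preserves each user's availability. If external attacks are scaled by $\gamma<1$, a version of the policy lowers every infection probability to at most $\gamma$ times its value, with no loss of availability (Theorem 1).

(2) On static networks, the same holds for a lottery that needs one number per user, its own infection probability (Theorem 2). This also gives a bound on outbreak damage that is independent of the network size (Corollary 1).

(3) Consider a static network without external attacks, with personalized rewards and users who take their risk as given. Every equilibrium is dominated, in the operator's profit from each user, by a virus-free one (Theorem 3).

(4) On some networks, no choice of constant service rates is virus-free while retaining even a prescribed small fraction of every user's service (Proposition 3). Permanently excluding each user with its infection probability can also leave the infection alive (Proposition 4).

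Section II discusses earlier work and Section III sets up the model. Sections IV, V and VI treat individual incentives, the epidemic and the operator's problem. Section VII contains the counterexamples, and Section VIII concludes.

## II. Related Work

Apart from [1], the closest result is due to Delmas, Dronnier and Zitt [2]. For the deterministic heterogeneous SIS model, they prove that vaccinating according to the maximal endemic equilibrium brings the reproduction number to exactly one. They expect such vaccination to protect the population in more realistic models too. Proposition 4 shows that permanent vaccination can fail for stochastic SIS on a network. Theorem 2 shows that it succeeds when the protection is redrawn at each recovery opportunity.

The stochastic SIS model is the contact process [3]. Aizenman and Jung [4] and Swart [5] relate its infection probability to its threshold on homogeneous networks, and Campailla and Swart [6] extend the latter method to additive particle systems on groups. For Bernoulli percolation on transitive graphs, Vanneuville [7] shows that thinning by the probability of avoiding an external field gives exponentially small clusters. We borrow two ideas from this literature. One is to turn a harmonic function of the dual process into a submartingale by a nonlinear map, as in [5]. The other is to control each step of an exploration by the Harris inequality, as in [7]. Our setting has no symmetry, and preserving service requires the exact constant at every user.

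On a homogeneous lattice, our lottery is the contact process in a dynamic random environment studied by Remenik [8]. Moraes and Ferreira [9] observe in simulations that intermittent quarantine can outperform static contact reduction.

## III. System Model

### A. Network Model

Time ranges over $\mathbb R$, and the user equipments (UEs) form a finite or countable set $V$. UE $i$ has a participation level $a_i\in[0,M]$. While it is able to serve, it receives tasks from UE $j$ at Poisson rate $a_im_{ij}(t)$. The weights $m_{ij}(t)\ge0$ are measurable, $m_{ii}=0$, $\sum_jm_{ij}(t)\le1$, and $\sum_im_{ij}(t)$ is bounded.

These weights describe topology and mobility. Random mobility that is independent of the other randomness is covered by conditioning on it.

### B. Attack Model

A task from a compromised requester infects server $i$ with probability $\beta_i\in(0,1]$. We write $\lambda_{ij}(t)=\beta_ia_im_{ij}(t)$. A serving UE is also infected from outside at rate $\epsilon_i(t)$, which is measurable and uniformly bounded. Compromised UEs cannot serve, but they keep making requests.

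UE $i$ runs *scans* at Poisson rate $\delta_i>0$, and a scan removes any infection. Recovery times are therefore exponential, as in [1]. For a normal UE the scans are only a clock. The network is *static* if $m_{ij}$ and $\epsilon_i$ do not depend on time.

### C. Intermittent Participation

A *session* is the interval between two consecutive scans of a UE. At the start $\sigma$ of each session, the UE independently draws a *retirement time* $\zeta\in[\sigma,\infty]$. A *policy* specifies the law of $\zeta$ as a measurable function of the UE and of $\sigma$.

The UE is *on duty* during the part of the session before $\zeta$. When off duty, it does not serve and cannot become infected. It still makes requests, and an infection acquired earlier remains until the next scan. The *lottery* $p=(p_i)$ takes $\zeta=\infty$ with probability $p_i$ and $\zeta=\sigma$ otherwise. The *always-on* policy of [1] is $p\equiv1$.

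We use the graphical construction [3]. On the time line of $i$, place *arrows* to $j$ at rate $\lambda_{ij}(t)$ and *attack marks* at rate $\epsilon_i(t)$, all independently. A *trace* runs backward in time and cannot cross a scan. It may jump from $i$ to $j$ along an arrow that occurs while $i$ is on duty. It is *successful* if it ends at an attack mark that occurs on duty, or if it makes infinitely many jumps. UE $i$ is compromised at time $t$ exactly when a successful trace starts at $(i,t)$.

Since arrow rates are bounded, only finitely many arrows are reachable in bounded time. This process is therefore the limit of the processes started with every UE compromised at time $-n$. Define

$$x_i(t)=P(i\text{ is compromised at }t),\qquad y_i(t)=P(i\text{ is normal and on duty at }t).$$

We call $y_i$ the *availability*, so $a_iy_i$ is the effective participation level of [1]. The system is *virus-free* if $x\equiv0$.

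The construction is *monotone*: lowering $\lambda$ or $\epsilon$, or making retirement stochastically earlier, removes successful traces and lowers $x$.

## IV. Individual Participation Incentives

In this section and in Section VI, the network is static and $\epsilon=0$. The operator gains $b_0$ per task. It chooses a *design* $(r,p)$, consisting of unit rewards $r_i\in[0,b_0]$ and a lottery.

An available UE earns $u_i(a)=v_i(r_ia)-c_ia$ per unit time, where $c_i>0$. A compromised UE pays $q_i>0$ per unit time. The function $v_i$ is continuous, increasing, strictly concave and differentiable on $(0,\infty)$, with $v_i(0)=0$. Hence $u_i$ has a unique maximizer $a_i^{\rm AF}(r_i)$ on $[0,M]$. This attack-free level is continuous in $r_i$ and vanishes at $r_i=0$.

As in [1], a UE takes its risk $\theta$ as given and maximizes the foresighted utility

$$U_i(a,\theta)=\frac{(\rho+\delta_i)u_i(a)-\beta_i\theta aq_i}{\rho+\delta_i+\beta_i\theta a},$$

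where $\rho>0$ is the discount rate. This objective remains correct under a lottery. It is $\rho+\delta_i$ times the expected discounted payoff from the rest of the session, and for fixed $\theta$ the choice does not affect later sessions.

**Definition 1.** A profile $a$ is an *equilibrium* if every $a_i$ maximizes $U_i(\cdot,\theta_i)$, where

$$\theta_i=\sum_jm_{ij}\,P(j\text{ is compromised}\mid i\text{ is available})$$

is computed under $a$. We set $\theta_i=0$ when $p_i=0$.

**Proposition 1.** *In every equilibrium $a_i\le a_i^{\rm AF}(r_i)$. The inequality is strict if $\theta_i>0$ and $0<a_i^{\rm AF}(r_i)<M$. If the profile $a^{\rm AF}(r)$ is virus-free under $p$, then it is the unique equilibrium.*

*Proof.* We have

$$U_i(a,\theta)+q_i=\frac{(\rho+\delta_i)(u_i(a)+q_i)}{\rho+\delta_i+\beta_i\theta a}.$$

The numerator is positive and uniquely maximal at $a_i^{\rm AF}$, and the denominator is nondecreasing in $a$. So no $a>a_i^{\rm AF}$ is optimal. If $\theta>0$ and $a_i^{\rm AF}$ is interior, the derivative there is negative, which gives strictness.

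If $a^{\rm AF}(r)$ is virus-free, so is every smaller profile. All risks then vanish, and the best response is $a^{\rm AF}(r)$. ∎

## V. Interdependent Security Risks

We now fix the participation levels and a *reference system* that uses a lottery $p$. We compare it with a second system, whose quantities carry a tilde.

### A. A Comparison Principle

Write $j[s,t]$ for the segment $\{j\}\times[s,t]$. Let $S\subset B$ be finite unions of segments. In the reference system, let $F(S,B)$ be the event that $S$ contains no attack mark and that no arrow from $S$ points to the start of a successful trace avoiding $B$. Here marks and arrows on $S$ count regardless of duty.

**Lemma 1.** $P(F(S\cup S',B\cup B'))\ge P(F(S,B))\,P(F(S',B'))$.

*Proof.* The event on the left contains the intersection of the other two, so it suffices to show that these are positively correlated.

Under a lottery, a successful trace can use a segment only if the segment lies within one on-duty session. Generate these segments from three independent Poisson processes on line $i$: start marks at rate $\delta_ip_i$, stop marks at rate $\delta_i(1-p_i)$, and cure marks at rate $\delta_ip_i$. The UE is on duty if its latest start or stop mark is a start mark. A segment is usable if it is on duty throughout and contains no cure mark.

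This gives the correct law. In both descriptions, duty begins at rate $\delta_ip_i$, ends at rate $\delta_i(1-p_i)$, and is renewed by a scan at rate $\delta_ip_i$.

Both events are now decreasing in arrows, attack marks and start marks, and increasing in stop and cure marks. The Harris–FKG inequality [10, Theorem 20.4] states that two square-integrable functions of a Poisson process are positively correlated if both are increasing on one part of the space and decreasing on the rest. ∎

A *state* $\omega=(t;(\sigma_j,\zeta_j)_{j\in W})$ prescribes the sessions in progress at time $t$ for a finite set $W$ of UEs. Any values with $\sigma_j\le t$ and $\sigma_j\le\zeta_j$ are allowed. Put

$$B(\omega)=\bigcup_{j\in W}j[\sigma_j,t],\qquad S(\omega)=\bigcup_{j\in W}j[\sigma_j,\zeta_j\wedge t],\qquad H(\omega)=P\big(F(S(\omega),B(\omega))\big).$$

We have $H(\omega)>0$, since $S(\omega)$ may carry no arrows or attack marks.

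Given these sessions, consider a successful trace from $W$ at time $t$. At its last visit to $B(\omega)$, it either ends at an attack mark in $S(\omega)$ or leaves by an arrow from $S(\omega)$. Conversely, every point of $S(\omega)$ is reachable. Also, $F(S(\omega),B(\omega))$ involves the scans of $j\in W$ only before $\sigma_j$. Thus $H(\omega)$ is the probability that all UEs in $W$ are normal at time $t$, when their sessions are prescribed and all other sessions follow the reference policy. Let $\tilde H(\omega)$ be the same probability in the second system.

For $j\notin W$, let $\omega^j$ be the random state obtained by adding the current session of $j$. It starts at $t-T$, where $T$ is exponential with rate $\delta_j$. Its retirement time follows the reference policy under $E$ and the second policy under $\tilde E$.

**Proposition 2.** *Let $0<\gamma<1$. Suppose the second system has the same $\lambda$ and $\delta$, external rates $\gamma\epsilon$, and stochastically earlier retirement. Suppose that for every state $\omega$ and every $j\notin W$,*

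$$\tilde E\left[\left(\frac{H(\omega^j)}{H(\omega)}\right)^{\gamma}\right]\ \ge\ 1-\gamma+\gamma\,E\left[\frac{H(\omega^j)}{H(\omega)}\right].\tag{1}$$

*Then $\tilde H\ge H^\gamma$, and $\tilde x_i(t)\le\gamma x_i(t)$ for all $i$ and $t$.*

*Proof.* We explore the traces from $\omega$ backward in time. Let $t_0=\min_{j\in W}\sigma_j$. For $s\in[t_0,t]$, put

$$W_s=\{j\in W:\sigma_j<s\},\qquad A_s=\{j\in W_s:s<\zeta_j\}.$$

Let $\omega_s$ be the state at time $s$ formed by the sessions of $W_s$. One step of the exploration moves backward until the first of three events:

- An attack mark occurs on $A_s$. The exploration ends in the state $\dagger$, with $H(\dagger)=0$.
- An arrow leads from $A_s$ to some $j\notin W_s$. The next state is $\omega_s^j$.
- Time $t_0$ is reached. The exploration ends in the state $\varnothing$, with $H(\varnothing)=1$.

Arrows into $W_s$ can be ignored, because those sessions are already being explored. In either system the steps form a Markov chain $(\omega^{(n)})$. If the chain never ends, König's lemma yields a trace with infinitely many jumps. Hence the chain ends in $\varnothing$ exactly when no trace succeeds. This has probability $H(\omega)$ in the reference system and $\tilde H(\omega)$ in the second.

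Let $h(s)=H(\omega_s)$. Let $g(s)$ be the expectation of $H^\gamma$ after one step of the second chain from $\omega_s$. With sums over $i\in A_s$ and $j\notin W_s$, put

$$\Lambda=\sum_{i,j}\lambda_{ij}(s),\qquad\eta=\sum_i\epsilon_i(s),$$

$$J=\sum_{i,j}\lambda_{ij}(s)E[H(\omega_s^j)],\qquad\tilde J=\sum_{i,j}\lambda_{ij}(s)\tilde E[H(\omega_s^j)^\gamma].$$

Conditioning on the first step gives

$$h(s)=e^{-\int_{t_0}^s(\Lambda+\eta)}+\int_{t_0}^se^{-\int_z^s(\Lambda+\eta)}J(z)\,dz.$$

The same formula holds for $g$, with $\gamma\eta$ and $\tilde J$ in place of $\eta$ and $J$. So $h$ and $g$ are positive and Lipschitz, both equal 1 at $t_0$, and almost everywhere

$$\dot h=J-(\Lambda+\eta)h,\qquad\dot g=\tilde J-(\Lambda+\gamma\eta)g.$$

By (1), $\tilde J\ge(1-\gamma)\Lambda h^\gamma+\gamma h^{\gamma-1}J$. Therefore

$$\frac{d}{ds}h^\gamma=\gamma h^{\gamma-1}J-\gamma(\Lambda+\eta)h^\gamma\le\tilde J-(\Lambda+\gamma\eta)h^\gamma.$$

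Grönwall's inequality gives $h^\gamma\le g$. Thus $H(\omega^{(n)})^\gamma$ is a submartingale in the second system.

Monotonicity gives $H\le\tilde H$. By Lévy's zero-one law, $\tilde H(\omega^{(n)})$ converges to the indicator that the chain ends in $\varnothing$. Consequently

$$H(\omega)^\gamma\le\tilde E\big[H(\omega^{(n)})^\gamma\big]\le\tilde E\big[\tilde H(\omega^{(n)})^\gamma\big]\longrightarrow\tilde H(\omega).$$

Finally, let $\omega$ be the state at time $t$ with $W$ empty. Applying (1) once more,

$$1-\tilde x_i(t)=\tilde E[\tilde H(\omega^i)]\ge\tilde E[H(\omega^i)^\gamma]\ge1-\gamma+\gamma(1-x_i(t)).\qquad∎$$

If the two policies were equal, Jensen's inequality would give the reverse of (1). The extra rest must pay for this concavity. The difficulty is that revealing a session can also *increase* $H$, because it reveals a scan that blocks other traces. The next lemma controls both directions.

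Let $\varphi_j(\sigma,t)=P\big(F(j[\sigma,t],j[\sigma,t])\big)$. This is the probability that $j$ is still normal at time $t$, given that an on-duty session began at $\sigma$ and lasts until $t$. It is nonincreasing in $t$, and

$$y_j(t)=p_j\,E\varphi_j(t-T,t),\qquad x_j(t)=p_j-y_j(t).\tag{2}$$

Fix a state $\omega$ at time $t$ and a UE $j\notin W$. For $0\le k\le\ell$, define

$$G(k,\ell)=\frac{P\big(F(S(\omega)\cup j[t-\ell,t-k],\ B(\omega)\cup j[t-\ell,t])\big)}{H(\omega)}.$$

This is the ratio in (1) when the session of $j$ began $\ell$ time units ago and $j$ retired $k$ time units ago. Write $R(\ell)=G(0,\ell)$ for a session spent on duty, and $C(\ell)=G(\ell,\ell)$ for one spent off duty.

**Lemma 2.** *The functions $\varphi_j$ and $G$ are continuous, positive and bounded, and $G(0,0)=1$. The function $G$ is nondecreasing in $k$, and $C$ is nondecreasing. For $0\le k\le\ell\le\ell'$,*

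$$G(k,\ell')\ge G(k,\ell)\,\varphi_j(t-\ell',t-\ell),\tag{3}$$

$$G(k,\ell)\ge C(\ell)\,\varphi_j(t-\ell,t-k),\tag{4}$$

$$E\big[p_jG(k,k+T)+(1-p_j)C(k+T)\big]\le C(k).\tag{5}$$

*Proof.* Moving an endpoint slightly changes the event only if the short segment in between contains an attack mark or an end of an arrow. This proves continuity. Shrinking $S$ or enlarging $B$ enlarges $F(S,B)$, which proves the monotonicity claims. Inequalities (3) and (4) are Lemma 1 with $S'=B'=j[t-\ell',t-\ell]$ and $S'=B'=j[t-\ell,t-k]$, respectively.

For (5), consider the event defining $C(k)$. Condition on the last scan of $j$ before $t-k$ and on the outcome of its lottery. This scan occurs at $t-\ell$, where $\ell$ has the law of $k+T$.

If that session is off duty, no successful trace meets $j[t-\ell,t-k]$. The event is then the one defining $C(\ell)$. If it is on duty, the event contains the one defining $G(k,\ell)$. Indeed, a successful trace that meets this segment must, at its last visit, end at an attack mark or leave by an arrow.

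The events defining $C(\ell)$ and $G(k,\ell)$ involve the scans of $j$ only before $t-\ell$, so the conditioning does not change their probabilities. Averaging gives (5). ∎

We will use the following identity, valid for $C\ge1$ and any real $X$:

$$(1-\gamma)C^\gamma+\gamma C^{\gamma-1}X=1-\gamma+\gamma X+\gamma(1-\gamma)\int_1^Cz^{\gamma-1}\Big(1-\frac Xz\Big)dz.\tag{6}$$

For $z\ge1$, the set $\{\ell:C(\ell)>z\}$ is either empty or a half-line $(k_z,\infty)$ with $C(k_z)=z$.

### B. Attack under Arbitrary Mobility

**Theorem 1.** *Take any network as in Section III, with the always-on policy as reference, and let $0\le\gamma<1$. Let the second system have external rates $\gamma\epsilon$ and the policy*

$$P(\zeta>t)=\varphi_i(\sigma,t)^{1-\gamma},\qquad t\ge\sigma,\tag{7}$$

*for a session of UE $i$ that starts at $\sigma$. Then, for all $i$ and $t$,*

$$\tilde x_i(t)\le\gamma\,x_i(t),\qquad\tilde y_i(t)\ge y_i(t).$$

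*For $\gamma=0$ the second system is virus-free and $\tilde y=y$.*

*Proof.* Let $\gamma>0$. We verify (1).

First fix the age $\ell$ of the new session, and put $Y(s)=G(t-s,\ell)/C(\ell)$ for $s\in[t-\ell,t]$. This function is continuous and nonincreasing, and runs from 1 to $R(\ell)/C(\ell)$. By (4) and (7), $P(\zeta>s)\le Y(s)^{1-\gamma}$. Averaging over $\zeta$ alone,

$$1-\tilde E\,Y(\zeta\wedge t)^\gamma=\int_{t-\ell}^tP(\zeta>s)\,d(-Y^\gamma)\le\int_{t-\ell}^tY^{1-\gamma}\,d(-Y^\gamma)=\gamma\Big(1-\frac{R(\ell)}{C(\ell)}\Big).$$

Hence the left side of (1) is at least

$$E\big[(1-\gamma)C(T)^\gamma+\gamma C(T)^{\gamma-1}R(T)\big].$$

The right side of (1) is $1-\gamma+\gamma ER(T)$. By (6) and Fubini's theorem, it remains to show that

$$E[1-R(T)/z;\ C(T)>z]\ge0\qquad\text{for every }z\ge1.$$

If $C$ never exceeds $z$, there is nothing to prove. Otherwise, memorylessness and (5) give

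$$E[R(T)\mid T>k_z]=ER(k_z+T)\le EG(k_z,k_z+T)\le C(k_z)=z.$$

This proves (1), and Proposition 2 gives $\tilde x\le\gamma x$.

Now suppose the current session of $i$ began at $\sigma$. The UE is on duty at time $t$ with probability $\varphi_i(\sigma,t)^{1-\gamma}$. Given this, it is normal with probability at least $\varphi_i(\sigma,t)^\gamma$, because $\tilde H\ge H^\gamma$. Multiplying and using (2) gives $\tilde y\ge y$.

For $\gamma=0$, retirement is stochastically earlier and external rates are smaller than for any positive $\gamma$. Monotonicity gives $\tilde x=0$, and then $\tilde y_i(t)=E\varphi_i(t-T,t)=y_i(t)$. ∎

The policy (7) never observes who is compromised. It is also causal, since $\varphi_i(\sigma,t)$ depends only on the rates up to time $t$. A UE can draw a uniform number at each scan and retire when $\varphi_i^{1-\gamma}$ falls below it.

### C. Attack on Static Networks

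On a static network, the function $\varphi_i$ can be replaced by one number. The reference system may now be any lottery, so the result can be applied repeatedly.

**Theorem 2.** *Take a static network with any lottery $p$ as reference, and let $0\le\gamma<1$. Let the second system have external rates $\gamma\epsilon$ and the lottery*

$$\tilde p_i=p_i-(1-\gamma)x_i.$$

*Then $\tilde x_i\le\gamma x_i$ and $\tilde y_i\ge y_i$ for all $i$. In particular, without external attacks the lottery $\tilde p=y$ is virus-free and has availability $y$.*

*Proof.* Let $\gamma>0$. We verify (1) and drop the index $j$. Write $\varphi(\ell)=\varphi_j(t-\ell,t)$, which is nonincreasing and does not depend on $t$. Put $\bar\varphi=E\varphi(T)$. By (2), $\tilde p=p(\gamma+(1-\gamma)\bar\varphi)$.

Let $R$ and $C$ be evaluated at $T$, and put $X=pR+(1-p)C$. Then (1) reads

$$E[\tilde pR^\gamma+(1-\tilde p)C^\gamma]\ge1-\gamma+\gamma EX.$$

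Direct integration gives

$$\tilde pR^\gamma+(1-\tilde p)C^\gamma=(1-\gamma)C^\gamma+\gamma C^{\gamma-1}X+\gamma(1-\gamma)\,p\int_R^Cz^{\gamma-1}\Big(\frac Rz-\bar\varphi\Big)dz.$$

Combining this with (6), the left side of (1) minus its right side equals $\gamma(1-\gamma)\int_0^\infty z^{\gamma-1}E[Z_z]\,dz$, where

$$Z_z=p\Big(\frac Rz-\bar\varphi\Big)\mathbf 1\{R<z<C\}+\Big(1-\frac Xz\Big)\mathbf 1\{1\le z<C\}.$$

Fubini's theorem applies because $Z_z$ is bounded and vanishes for $z\ge1/H(\omega)$. We show that $EZ_z\ge0$ for each $z$.

We may assume that $C(\ell)>z$ for some $\ell$. Let $k=0$ if $z<1$, and $k=k_z$ otherwise. Almost surely, $C>z$ exactly when $T>k$. For $\ell\ge k$ put $Q(\ell)=G(k,\ell)$, so that $Q\ge R$ and $Q(k)\ge z$.

If $z<1$, then $Q=R$. If $z\ge1$, then on $\{T>k\}$,

$$1-\frac Xz=\Big(1-\frac{pQ+(1-p)C}z\Big)+p\,\frac{Q-R}z.$$

The bracket has nonnegative mean given $T>k$, by (5). In both cases,

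$$EZ_z\ge p\,E\Big[\Big(\frac Rz-\bar\varphi\Big)\mathbf 1\{R<z\}+\frac{Q-R}z;\ T>k\Big]\ge p\,E\Big[\frac Qz-\bar\varphi;\ T>k,\ Q<z\Big].\tag{8}$$

For the second inequality, the integrand in the middle equals $Q/z-\bar\varphi$ when $R<z$, and it is nonnegative when $Q\ge z$.

The open set $\{\ell>k:Q(\ell)<z\}$ is a countable union of disjoint intervals $(\ell_1,\ell_2)$, where $\ell_2\le\infty$ and $Q(\ell_1)=z$. On such an interval, (3) gives $Q(\ell)/z\ge\varphi(\ell-\ell_1)$. Since $T$ is memoryless and $\varphi$ is nonincreasing,

$$E[\varphi(T-\ell_1)\mid\ell_1<T<\ell_2]=E[\varphi(T)\mid T<\ell_2-\ell_1]\ge\bar\varphi.$$

Every interval therefore contributes a nonnegative amount to (8). This proves (1).

Proposition 2 gives $\tilde x\le\gamma x$, and so $\tilde y=\tilde p-\tilde x\ge p-x=y$. The case $\gamma=0$ follows by monotonicity, as before. ∎

The factor $\gamma$ cannot be improved in general. An isolated UE has $x=p\epsilon/(\epsilon+\delta)$, and substitution gives $\tilde x=\gamma x$.

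A finite network without external attacks is always virus-free, although an outbreak may last exponentially long in the network size. The following consequence is the meaningful statement in that case.

**Corollary 1.** *Take a static network and a lottery, and compute $x$ and $y$ with a common external rate $\epsilon>0$. Now run the network without external attacks under the lottery $y$. At time 0, let each UE independently be on duty with probability $y_i$, and let exactly the on-duty UEs be compromised. Then*

$$\int_0^\infty P(i\text{ is compromised at }t)\,dt\le\frac{x_i}{\epsilon}\le\frac1\epsilon\qquad\text{for every }i.$$

*Proof.* Under the lottery $y$, let $D$ be the supremum of the $d$ for which a trace from $(i,0)$ reaches an on-duty point at time $-d$. Set $D=0$ if there is none. Such a trace is on duty throughout, so by stationarity the integral equals $ED$.

Add attack marks at rate $\gamma\epsilon$. Then $i$ is compromised with probability at least $E[1-e^{-\gamma\epsilon D}]$. This probability is at most $\gamma x_i$ by Theorem 2 and monotonicity, because $y\le p-(1-\gamma)x$. Divide by $\gamma$, let $\gamma\downarrow0$, and apply Fatou's lemma. ∎

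## VI. Optimal Reward Mechanism Design

We return to the setting of Section IV. The operator's profit from UE $i$ is $\pi_i=(b_0-r_i)a_iy_i$. It maximizes a nondecreasing function $\Psi$ of the profit vector, such as an average or a minimum, over designs and their equilibria.

**Theorem 3.** *Take a static network without external attacks. Let $a$ be an equilibrium of a design $(r,p)$, with availability $y$.*

*(1) There are rewards $\tilde r\le r$ such that $a$ is the unique equilibrium of the design $(\tilde r,y)$, and it is virus-free.*

*(2) No profit $\pi_i$ decreases. The profit $\pi_i$ strictly increases whenever $x_i>0$ and $a_i^{\rm AF}(r_i)<M$.*

*(3) The operator's problem has the same supremum as*

$$\sup_{r,p}\ \Psi\Big(\big((b_0-r_i)\,p_i\,a_i^{\rm AF}(r_i)\big)_{i\in V}\Big)\quad\text{subject to }a^{\rm AF}(r)\text{ being virus-free under }p.\tag{9}$$

*Proof.* By Proposition 1, $0\le a_i\le a_i^{\rm AF}(r_i)$. By continuity, there is $\tilde r_i\le r_i$ with $a_i^{\rm AF}(\tilde r_i)=a_i$. Theorem 2 shows that $a$ is virus-free under the lottery $y$, with availability $y$. Proposition 1 makes it the unique equilibrium. The new profit is $(b_0-\tilde r_i)a_iy_i\ge\pi_i$.

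In the original steady state, infections and recoveries balance, so $\beta_ia_i\theta_iy_i=\delta_ix_i$. If $x_i>0$, then $a_i$, $\theta_i$ and $y_i$ are all positive. If also $a_i^{\rm AF}(r_i)<M$, Proposition 1 gives $a_i<a_i^{\rm AF}(r_i)$, and hence $\tilde r_i<r_i$. This proves (1) and (2).

Every equilibrium is thus dominated by a feasible point of (9). Conversely, every feasible point is an equilibrium with the stated profits, by Proposition 1. ∎

Theorem 3 is the network counterpart of Theorem 2 of [1]. Under random matching with identical UEs and $\tau=\beta/\delta$, an endemic always-on system has $y=1/(\tau a)$. Our lottery then brings average participation to $1/\tau$, which is the ceiling found there. On a general network, the operator can construct the improving lottery from the observed availabilities without knowing the topology.

## VII. Counterexamples

In mean-field equations, three interventions have the same effect on the infection rate of UE $i$: using the lottery $y_i$, multiplying $a_i$ by $y_i$, and enrolling the UE permanently with probability $y_i$. We show that the last two can fail. Both examples are static, with $\beta_i=\delta_i=1$ and $\epsilon=0$.

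### A. Lowering the Service Rates

**Proposition 3.** *For every $\kappa\ge1$ there are an infinite tree and an always-on profile $a$, with availability $y$, such that no always-on profile $\tilde a$ with $\tilde a_i\ge a_iy_i/\kappa$ for all $i$ is virus-free.*

*Proof.* Choose an integer $N>4\kappa+2$, and let $L=\kappa2^N(N+1)$. The root is a hub. Each hub has $N$ children, called relays, and serves each at rate $L$. Each relay has one child, a hub, and serves it at rate 1.

A relay is normal if it has had no arrow since its last scan, so $y_{\rm relay}\ge1/2$. A hub whose session began at $-T$ is normal at time 0 if none of its relays has an arrow between that relay's last scan before $-T$ and time 0. Hence

$$y_{\rm hub}\ge E\big[(e^{-T}/2)^N\big]=\frac{2^{-N}}{N+1}.$$

Under $\tilde a$, each hub therefore serves each of its relays at rate at least 1, and each relay serves at rate at least $1/(2\kappa)$. By monotonicity we may assume equality.

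A trace at a hub reaches a given relay within the current session with probability $1/2$. From its first arrival there, it reaches the next hub with probability $1/(2\kappa+1)$. First arrivals at hubs thus form a Galton–Watson process with mean $N/(4\kappa+2)>1$. An infinite trace exists with positive probability. ∎

So with always-on contracts, persistent infection can support service that no virus-free profile comes close to matching for every UE.

### B. Permanent Exclusion

The next example uses the long survival of infection on stars [11].

**Proposition 4.** *There is an infinite always-on network, with availability $y$, that has the following property. Enroll each UE independently with probability $y_i$, and keep all others off duty forever. Almost surely, the resulting system is not virus-free.*

*Proof.* Take a rooted $N$-ary tree of hubs, each serving each of its children at rate $1/N$. Attach $2n$ leaves to each hub, and let a hub and each of its leaves serve one another at rate 1. A UE with no arrow since its last scan is normal, so

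$$y_{\rm leaf}\ge\frac12,\qquad y_{\rm hub}\ge\frac1{2n+2}.$$

By monotonicity we may enroll with exactly these probabilities. A hub then has at least $n$ enrolled leaves with probability at least $1/2$.

Consider traces that start at a hub and stay within its star of $n$ enrolled leaves. Let $\iota\in\{0,1\}$ indicate whether they occupy the hub, and let $k$ count the occupied leaves. Then $(\iota,k)$ is a finite Markov chain that starts at $(1,0)$ and is absorbed at $(0,0)$. Let $\mathcal T$ be its total time with $\iota=1$, and put

$$f(1,k)=(2/3)^k,\qquad f(0,k)=2(2/3)^k.$$

The generator $\mathcal L$ of the chain satisfies $\mathcal Lf(0,k)=0$ and

$$\mathcal Lf(1,k)=\Big(\frac23\Big)^k\Big(1+\frac k2-\frac{n-k}3\Big)\le\Big(1+\frac n2\Big)\Big(\frac23\Big)^{(2n-6)/5}=:\mu_n.$$

The bound holds because the bracket is positive only for $k>(2n-6)/5$. Dynkin's formula gives

$$1=f(0,0)-f(1,0)\le\mu_nE\mathcal T.$$

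Fix $n$ so large that $E\mathcal T>4n+4$.

First arrivals at enrolled hubs dominate a Galton–Watson process with mean

$$\frac12\cdot\frac{N\,E[1-e^{-\mathcal T/N}]}{2n+2}.$$

This tends to $E\mathcal T/(4n+4)>1$ as $N\to\infty$. For large $N$, the enrollment therefore gives the root a positive infection probability with positive probability. The same holds independently in infinitely many disjoint subtrees, so almost surely it holds in one of them. ∎

## VIII. Conclusions

The "less is more" principle of [1] does not depend on random matching. For the exact SIS process with bounded rates and exogenous mobility, all the service of an always-on network with persistent infection can be delivered without that infection. On static networks without external attacks, this yields a reduction of personalized reward design to a constrained attack-free problem. The successful policies tie rest to the recovery cycle. Lower rates and permanent exclusion, which mean-field theory cannot distinguish from them, can fail.

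Several questions remain. We have not studied how efficiently the functions $\varphi_i$ can be estimated under mobility, nor strategic behavior in time-varying networks. We also do not know whether it always suffices to multiply the rate at which each UE *makes requests* by its availability.

## References

[1] J. Xu, L. Chen, K. Liu, and C. Shen, "Designing security-aware incentives for computation offloading via device-to-device communication," arXiv:1611.03841.

[2] J.-F. Delmas, D. Dronnier, and P.-A. Zitt, "Vaccinating according to the maximal endemic equilibrium achieves herd immunity," arXiv:2211.15463.

[3] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[4] M. Aizenman and P. Jung, "On the critical behavior at the lower phase transition of the contact process," *ALEA*, vol. 3, pp. 301–320, 2007.

[5] J. M. Swart, "A simple proof of exponential decay of subcritical contact processes," arXiv:1603.09142.

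[6] C. Campailla and J. M. Swart, "Equivalence of finite and infinite survival and sharpness of the phase transition for additive particle systems," arXiv:2611.11441.

[7] H. Vanneuville, "Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison," arXiv:2304.12110.

[8] D. Remenik, "The contact process in a dynamic random environment," arXiv:0901.2480.

[9] J. T. Moraes and S. C. Ferreira, "Intermittent quarantine suppresses epidemic spreading beyond simple contact reduction," arXiv:2610.00429.

[10] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[11] N. Berger, C. Borgs, J. T. Chayes, and A. Saberi, "On the spread of viruses on the Internet," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2005, pp. 301–310.
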